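\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\begin{frontmatter}

\title{The minimax recording time for identifying functional interactions among stochastic neurons with variable-length memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how long a network of stochastic neurons with variable-length memory must be recorded before its interaction graph can be identified. The model is the logistic network of Ferreira, Pacola, Schiavone and Pena, who studied consistency for a fixed network. Suppose that there are $N$ neurons with memory at most $K$, that each receives a total absolute synaptic weight of at most $r\ge2$, and that every synapse has strength at least $\theta$, where $\theta\le 1/r$. For $N\ge Cr^2$, we prove that the minimax number of time bins needed to recover the graph with error probability $\alpha$ is, up to absolute constants,
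\[
e^{r/3}\bigl(\log r+e^{2\kappa r/3}\bigr)\,\frac{\log (N/\alpha)}{\theta^{2}},\qquad \kappa=\frac{K-1}{2^{K-1}} .
\]
A polynomial-time selection procedure attains this bound and also finds the sign of each synapse. It needs no assumption of stationarity, mixing or weak coupling. We further show that the worst-case cost of excitation is always exponential, whereas that of inhibition becomes polynomial once the memory is logarithmically long.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

The synapses of a neuronal circuit are rarely observed directly, and usually have to be inferred from spike trains. A recording may now contain thousands of neurons, but its duration remains limited. It is therefore important to know how the required duration grows with the size of the circuit and with the strength of its connections.

A convenient probabilistic setting for this question is the model of \citet{GL}. A neuron fires with a probability determined by the input it has accumulated, and firing erases that input, so the relevant part of the past has a random length. \citet{FPSP} consider a version with a logistic rate function, a geometric leak and a maximal memory $K$. They estimate the synaptic weights by maximum likelihood, and keep a connection when its removal changes the fitted firing probabilities by more than a cutoff. Their Theorem 2 states that, for a fixed network, the probabilities of overestimating and underestimating an interaction neighborhood tend to zero. It gives no rate.

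The closest quantitative result is due to \citet{DGLO}, who obtain exponential error bounds for general rate functions. Their argument waits for prescribed configurations of all $N$ recorded neurons, which gives a guarantee only after a time exponential in $N$. In continuous time, \citet{DGNP}, \citet{DS} and \citet{DGNPP} examine two neurons at a time, assuming bounded in-degrees and firing rates bounded away from zero. High-dimensional Lasso bounds were proved by \citet{OR} for space-time models and by \citet{HRW} for generalized linear autoregressions. \citet{GM} analyze logistic regression for Ising models observed through their dynamics. For sparse Hawkes processes, \citet{MS} recover the graph in polylogarithmic time. \citet{LBBHD} show that a time of order $\log N$ is necessary and sufficient for weakly coupled Hawkes networks, and leave open the sharp dependence on the coupling strength.

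That dependence is the main difficulty here as well. If a neuron can receive a total absolute weight $r$, then its firing probability and the slope of its rate function can both be of order $e^{-r/2}$. A synapse of strength $\theta$ may thus change a firing probability by only about $\theta e^{-r/2}$, and Hoeffding-type bounds based on this margin ask for at least $e^{r}/\theta^2$ bins. Such bounds ignore the fact that a network with resets cannot remain in its least informative configurations.

In this paper, we replace the consistency statement of \citet{FPSP} by finite-sample bounds valid for every weight matrix and every admissible past (Theorem \ref{thm1}). We then prove that, for $\theta\le1/r$ and $N\ge Cr^2$, these bounds are optimal up to an absolute constant, simultaneously in $N$, $\theta$, $r$, $K$ and the error probability (Theorem \ref{thm2}). The exact cost of coupling decreases from $e^{2r/3}$ when $K=2$ to $e^{r/3}\log r$ when the memory is long. Finally, we separate the costs of excitation and inhibition (Theorem \ref{thm3}). To our knowledge, the sharp dependence on coupling strength and memory was not previously known for these chains.

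Several ingredients are borrowed. The fitting rule is the exponentiated gradient method of \citet{KW}, and multiplicative updates of this kind were applied to graphical models by \citet{KM}. The test is a betting test of conditional independence, as in \citet{SMR} and \citet{GHL}, applied to a product of residuals, as in \citet{SP}. Such a betting test requires the conditional law of the tested variable, which we obtain from the reset of the presynaptic neuron. The reset of the postsynaptic neuron is already central to \citet{DGLO}, \citet{DGNP} and \citet{DS}. Lower bounds by single-edge perturbations are standard \citep{SW}. The main new work consists of the matching estimates of the information carried by a synapse, in Sections \ref{sec:info} and \ref{sec:low}.

The article proceeds as follows. Section \ref{sec2} comments on the meaning of the results for experiments, Section \ref{sec3} fixes notation, and Section \ref{sec4} describes the model. Section \ref{sec5} presents the fit of the weights. Section \ref{sec6} defines the selection procedure and states Theorem \ref{thm1}, and Section \ref{sec7} states Theorems \ref{thm2} and \ref{thm3}. All proofs are in Section \ref{sec8}, and Section \ref{sec9} lists what remains open.

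\section{Experimental significance}\label{sec2}

Within this model, enlarging a circuit costs only a logarithmic factor in recording time. Apart from its weakness, two mechanisms can hide a synapse: the presynaptic cell may seldom fire, and the postsynaptic cell may be saturated. The two coupling factors in our formula measure these mechanisms. Given enough memory, the leak releases a neuron from inhibition. It does not relieve saturation by excitation, because the neuron fires before the leak can act. The study is theoretical, and we report no simulations or recordings.

\section{Notations}\label{sec3}

The letters $c$ and $C$ denote positive absolute constants, whose values may change from line to line. They never depend on any parameter of the network. We write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$, and $\II\{\cdot\}$ for an indicator. Time intervals such as $(s,t]$ consist of integers. Logarithms are natural unless a base is shown.

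The logistic function $\phi(v)=e^v/(1+e^v)$ satisfies $\phi(-v)=1-\phi(v)$, $\phi(v)\le e^v$ and $\phi'=\phi(1-\phi)\le 1/4$. Moreover,
\begin{equation}\label{logistic}
\phi'(v+u)\ge e^{-|u|}\phi'(v),\qquad \phi'(v)\ge\tfrac14e^{-|v|},\qquad \phi(-|v|)\ge\tfrac12e^{-|v|}.
\end{equation}

\section{Neuronal network model}\label{sec4}

Let $I$ be a set of $N\ge2$ neurons. We put $X_t(i)=1$ if neuron $i$ spikes in bin $t$, and $X_t(i)=0$ otherwise. Let $\cF_t$ be the history up to time $t$. Fix a memory $K\in\{2,3,\dots\}\cup\{\infty\}$ and a real matrix $W=(\omega_{j\to i})$ with zero diagonal, and put $\omega^{(i)}=(\omega_{k\to i})_{k\in I}$. The \emph{age}, the input vector and the potential of neuron $i$ at time $t$ are
\begin{gather*}
A_t(i)=\min\bigl\{K-1,\ t-1-\sup\{s<t:X_s(i)=1\}\bigr\},\\
Z^{(i)}_t(k)=2^{-A_t(i)}\sum_{s=t-A_t(i)}^{t-1}X_s(k),\qquad V_t(i)=\langle\omega^{(i)},Z_t^{(i)}\rangle .
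\end{gather*}
All three are $\cF_{t-1}$-measurable. The sequence $\ell2^{-\ell}$, $\ell\ge1$, is nonincreasing, so $0\le Z_t^{(i)}(k)\le1/2$. For $t\ge1$, the variables $X_t(i)$, $i\in I$, are independent given $\cF_{t-1}$, with
\begin{equation}\label{model}
\PP(X_t(i)=1\mid\cF_{t-1})=\phi(V_t(i)).
\end{equation}
The chain starts from an arbitrary \emph{admissible} past, that is, a configuration on $(-K,0]$ in which every neuron spikes at least once. The sample consists of this past and of $X_1,\dots,X_T$. For finite $K$, this is the logistic model of \citet{FPSP}, who write $v_{t-1}(i)$ for $V_t(i)$. Note that a neuron that has just spiked has potential zero, so its next state is a fair coin.

Throughout, $r\ge2$, $r_+\ge0$ and $r_-\ge2$ are any numbers such that, for all $i\in I$,
\begin{equation}\label{budget}
\sum_k|\omega_{k\to i}|\le r,\qquad \sum_k\omega_{k\to i}^+\le r_+,\qquad \sum_k\omega_{k\to i}^-\le r_- .
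\end{equation}
Let $\kappa=(K-1)2^{-(K-1)}$, with $\kappa=0$ if $K=\infty$, and define
\begin{equation}\label{gamma}
\Gamma_1=e^{r/3}\bigl(\log r+e^{2\kappa r/3}\bigr),\qquad
\Gamma_2=e^{r_+/3+3\kappa r_-}\,r_-^3\log^4r_- ,
\end{equation}
and $\Gamma=\min(\Gamma_1,\Gamma_2)$.

\section{Synaptic weights estimation}\label{sec5}

To test a connection from $j$ to $i\ne j$, we first predict what $i$ would do if $j$ were silent in the preceding bin. We suppress the pair $(i,j)$ from the notation. For $t\ge2$, put
\[
\xi_t=X_{t-1}(j),\qquad b_t=X_{t-2}(j)\,\bigl(1-X_{t-1}(i)\bigr)\,2^{-A_t(i)}\in[0,\tfrac12].
\]
Let $\tilde Z_t$ be the vector $Z^{(i)}_t$ computed with $X_{t-1}(j)$ replaced by $0$, and let $U_t=\langle\omega^{(i)},\tilde Z_t\rangle$. Whenever $b_t>0$, the variable $\xi_t$ is a fair coin and
\begin{equation}\label{split}
V_t(i)=U_t+b_t\,\omega_{j\to i}\,\xi_t .
\end{equation}

Fix a scale $R\ge2$. Starting from $S_1=0\in\mathbb{R}^I$, define for $t\ge2$
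\begin{gather*}
\hat\omega_t(k)=R\,\frac{\sinh(S_{t-1}(k)/R)}{\sum_{l\in I}\cosh(S_{t-1}(l)/R)},\qquad
\hat P_t=\phi(\langle\hat\omega_t,\tilde Z_t\rangle),\\
g_t=b_t^2(1-\xi_t)\bigl(X_t(i)-\hat P_t\bigr)\tilde Z_t,\qquad S_t=S_{t-1}+g_t .
\end{gather*}
The vector $g_t$ is a weighted gradient of the log-likelihood of bin $t$, and $\|\hat\omega_t\|_1\le R$. The fitted weights enter the procedure only through the predictions $\hat P_t$. The next bound compares the prediction error with the conditional variance $\phi'(U_t)$, so it remains useful when neuron $i$ is saturated.

\begin{prop}\label{prop1}
Let $R\ge r$ and $\Delta_t=\phi(U_t)-\hat P_t$. For every $T\ge2$ and $x>0$, with probability at least $1-e^{-x}$,
\[
3\sum_{t=2}^Tb_t^2\Delta_t^2\le\sum_{t=2}^Tb_t^2\phi'(U_t)+2R^2\bigl(x+\log (2N)\bigr).
\]
\end{prop}

\section{Interaction neighborhood estimation procedure}\label{sec6}

For a sign $\sigma\in\{+1,-1\}$, let $\cV_\sigma^{(i)}=\{j:\sigma\omega_{j\to i}>0\}$. These two sets are the excitatory and inhibitory parts of the interaction neighborhood of $i$. We measure the influence of $j$ on $i$ by correlating the coin $\xi_t$ with the prediction residual:
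\begin{gather*}
D_t=b_t(2\xi_t-1)\bigl(X_t(i)-\hat P_t\bigr),\\
d^{\,\sigma,R}_T(j,i)=\sum_{t=2}^T\log\Bigl(1+\frac{\sigma D_t}{32R}\Bigr),
\end{gather*}
where $\hat P_t$ is computed at scale $R$.

\begin{definition}
Given a finite nonempty set $\cR\subset[2,\infty)$ and a threshold $\epsilon>0$, the estimated neighborhood of sign $\sigma$ of neuron $i$ is
\[
\hat\cV^{(i)}_{\sigma,T}=\Bigl\{j\ne i:\ \max_{R\in\cR}d^{\,\sigma,R}_T(j,i)>\epsilon\Bigr\}.
\]
\end{definition}

All these sets can be updated with $O(|\cR|N^3)$ operations per bin.

\begin{teo}\label{thm1}
Let the sample be generated by \eqref{model}, with any $K\ge2$, any matrix satisfying \eqref{budget} and any admissible past. Let $i\ne j$ and $\sigma\in\{+1,-1\}$.
\begin{enumerate}
\item \textbf{(Overestimation).} If $j\notin\cV^{(i)}_\sigma$, then
\[
\PP\bigl(j\in\hat\cV^{(i)}_{\sigma,T}\text{ for some }T\ge2\bigr)\le|\cR|\,e^{-\epsilon}.
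\]
\item \textbf{(Underestimation).} Let $j\in\cV^{(i)}_\sigma$, and let $R\in\cR$ satisfy $R\ge\max(r,1/|\omega_{j\to i}|)$. If $T\ge C\,\Gamma R^2(\epsilon+\log N)$, then
\[
\PP\bigl(j\notin\hat\cV^{(i)}_{\sigma,T}\bigr)\le3\exp\Bigl(-\frac{cT}{\Gamma R^2}\Bigr).
\]
\item \textbf{(Strong consistency without tuning).} Take $\cR=\{2^k:1\le k\le\log_2T\}$ and $\epsilon=3\log(NT)$. Let $\theta>0$ be a lower bound on the nonzero absolute weights. If
\[
T\ge C\,\Gamma\max(r^2,\theta^{-2})\log(NT),
\]
then, with probability at least $1-T^{-2}$, all signed neighborhoods are estimated correctly. In particular, almost surely they are all correct for every large $T$.
\end{enumerate}
\end{teo}

\section{Results on optimality}\label{sec7}

For a class $\cW$ of $N\times N$ weight matrices, let $T^*(\cW,\alpha)$ be the least $T$ for which some estimator recovers the graph $\{(j,i):\omega_{j\to i}\ne0\}$ with probability at least $1-\alpha$, for every $W\in\cW$ and every admissible past. Let $\cW(r,\theta)$ consist of the matrices that satisfy the first bound in \eqref{budget} and whose nonzero entries have absolute value at least $\theta$. The following is our main result.

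\begin{teo}\label{thm2}
There are absolute constants $c,C,C_0>0$ such that, for all $2\le K\le\infty$, $r\ge2$, $0<\theta\le1/r$, $0<\alpha\le1/2$ and $N\ge C_0r^2$,
\[
c\,\Gamma_1\frac{\log(N/\alpha)}{\theta^2}\ \le\ T^*\bigl(\cW(r,\theta),\alpha\bigr)\ \le\ C\,\Gamma_1\frac{\log(N/\alpha)}{\theta^2}.
\]
The upper bound holds for every $N\ge2$. It is attained, signs included, by the procedure of Section \ref{sec6} with $\cR=\{1/\theta\}$ and $\epsilon=\log(4N^2/\alpha)$.
\end{teo}

The range $\theta\le1/r$ contains the limit of weak synapses at any fixed coupling. It also contains the scaling of \citet{VS}, in which a neuron has $n$ inputs of size $n^{-1/2}$.

The exponents have a simple origin. A spike is followed by silence half of the time, so no neuron can sustain a firing rate above $2/3$. The sustainable potential is therefore at most $r/3$ in absolute value at age one, and at most $2\kappa r/3$ at the maximal age. The first number limits the saturation of the postsynaptic neuron, and the second limits the silencing of the presynaptic one. The term $\log r$ is the time that the leak needs to remove an inhibition of size $r$.

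Next, let $\cW(r_+,r_-,\theta)$ be defined in the same way from the last two bounds in \eqref{budget}.

\begin{teo}\label{thm3}
Let $r_+\ge0$, $r_-\ge2$ and $r=r_++r_-$. For $K$, $\theta$, $\alpha$ and $N$ as in Theorem \ref{thm2},
\[
c\bigl(e^{r_+/3}+e^{\kappa r_-/2}+r_-^2\bigr)\ \le\ \frac{\theta^2\,T^*\bigl(\cW(r_+,r_-,\theta),\alpha\bigr)}{\log(N/\alpha)}\ \le\ C\,\Gamma_2 .
\]
The upper bound is attained by the same procedure.
\end{teo}

Thus the normalized recording time is polynomial in $r$ if and only if $r_++\kappa r_-=O(\log r)$. If $K-1\ge\max(4,2\log_2r_-)$, then $\kappa r_-\le1$. For purely inhibitory networks, the cost then lies between $cr_-^2$ and $Cr_-^3\log^4r_-$, although firing probabilities can be exponentially small in $r_-$.

\section{Proofs}\label{sec8}

We prove Proposition \ref{prop1} and then the three theorems in order. Until the end of Section \ref{sec:thm1}, the pair $(i,j)$ is fixed and $\omega=\omega_{j\to i}$.

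Let $\cG_t$ be generated by $\cF_{t-1}$ and the variables $X_t(k)$, $k\ne j$, so that $\cG_{t-1}\subset\cF_{t-1}\subset\cG_t$. The variables $b_t,\tilde Z_t,U_t,\hat\omega_t,\hat P_t$ are $\cG_{t-1}$-measurable, while $\xi_t$ and $X_t(i)$ are $\cG_t$-measurable. Write $\EE_t=\EE[\,\cdot\mid\cG_{t-1}]$. By conditional independence and \eqref{split}, given $\cG_{t-1}$ and on $\{b_t>0\}$,
\begin{equation}\label{coin}
\xi_t\sim\mathrm{Bernoulli}(\tfrac12),\qquad X_t(i)\mid\xi_t\sim\mathrm{Bernoulli}\bigl(\phi(U_t+b_t\omega\xi_t)\bigr).
\end{equation}
We use the following consequence of Markov's inequality for an exponential supermartingale. If $\eta_t$ is $\cG_t$-measurable, $u_t$ is $\cG_{t-1}$-measurable and $\EE_te^{-\eta_t}\le e^{-u_t}$, then
\begin{equation}\label{super}
\PP\Bigl(\sum_{t=2}^T\eta_t<\sum_{t=2}^Tu_t-x\Bigr)\le e^{-x}.
\end{equation}

\subsection{Proof of Proposition \ref{prop1}}

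Let $\Phi(S)=R^2\log\sum_k2\cosh(S(k)/R)$. Apply Hoeffding's lemma to the variable $\pm g_t(k)/R$, under the law on pairs $(k,\pm)$ proportional to $e^{\pm S_{t-1}(k)/R}$. This gives
\[
\Phi(S_t)\le\Phi(S_{t-1})+\langle\hat\omega_t,g_t\rangle+\tfrac12\|g_t\|_\infty^2 .
\]
Also, $\Phi(0)=R^2\log(2N)$ and $\Phi(S_T)\ge R\|S_T\|_\infty\ge\langle\omega^{(i)},S_T\rangle$. Hence
\begin{equation}\label{regret}
\sum_{t=2}^T\psi_t\le R^2\log(2N),\qquad\text{where }\psi_t=\langle\omega^{(i)}-\hat\omega_t,g_t\rangle-\tfrac12\|g_t\|_\infty^2 .
\end{equation}

Put $\nu_t=\frac12b_t^2(\phi'(U_t)+\Delta_t^2)$. By \eqref{coin}, we have $\EE_t\|g_t\|_\infty^2\le\nu_t/16$. Since $0<\phi'\le1/4$,
\[
\EE_t\langle\omega^{(i)}-\hat\omega_t,g_t\rangle=\tfrac12b_t^2\Delta_t\bigl(U_t-\langle\hat\omega_t,\tilde Z_t\rangle\bigr)\ge2b_t^2\Delta_t^2 .
\]
Moreover, $\|g_t\|_\infty\le1/8$, so $|\psi_t|\le3R\|g_t\|_\infty\le R^2$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, we obtain
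\[
R^2\log\EE_te^{-\psi_t/R^2}\le-2b_t^2\Delta_t^2+\frac{\nu_t}{32}+\frac{9\nu_t}{16}\le-\tfrac12b_t^2\bigl(3\Delta_t^2-\phi'(U_t)\bigr).
\]
The claim follows from \eqref{super}, with $\eta_t=\psi_t/R^2$, and \eqref{regret}. \qed

\subsection{Proof of Theorem \ref{thm1}}\label{sec:thm1}

We treat overestimation first. We then bound from below the information collected about a synapse, and deduce the other two assertions.

\subsubsection{Overestimation}

By \eqref{coin},
\begin{equation}\label{drift}
\mu_t:=\EE_t[\sigma D_t]=\frac{\sigma b_t}{2}\bigl(\phi(U_t+b_t\omega)-\phi(U_t)\bigr).
\end{equation}
If $\sigma\omega\le0$, then $\mu_t\le0$. Since $|D_t|\le1/2$, the process $\exp d_T^{\,\sigma,R}(j,i)$ is then a positive supermartingale starting from $1$. Ville's maximal inequality and a union bound over $\cR$ prove item 1.

\subsubsection{Accumulation of information}\label{sec:info}

Let $\mathcal I_t$ be the closed interval with endpoints $U_t$ and $U_t+b_t\omega$, and put
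\[
y_t=b_t^2\max_{v\in\mathcal I_t}\phi'(v),\qquad J_T=\sum_{t=2}^Ty_t .
\]
Our goal is the following estimate.

\begin{prop}\label{prop2}
If $T\ge C\Gamma$, then $\PP(J_T<cT/\Gamma)\le e^{-cT/\Gamma}$.
\end{prop}

The bound $2/3$ on firing rates will be used in the following form. Let $Y_t=\sum_k\pi_kX_t(k)$, where $\pi_k\ge0$ and $\sum_k\pi_k\le M$. For $x,x'\in\{0,1\}$, we have $x'+x/2\le1+x(x'-1/2)$. Therefore, for $t\ge1$,
\begin{equation}\label{twothirds}
Y_t+\tfrac12Y_{t-1}\le M+\zeta_t,\qquad\zeta_t=\sum_k\pi_kX_{t-1}(k)\bigl(X_t(k)-\tfrac12\bigr).
\end{equation}
We have $|\zeta_t|\le M/2$. By the reset, the law of $\zeta_t$ given $\cF_{t-1}$ is symmetric about zero.

Let $h$ be the least positive integer with $r_-h2^{-h}\le1$. Then $h\le C\log r_-$ and $2^h\le Cr_-\log r_-$. Set
\[
a=\min(h,K-1),\qquad\beta=\tfrac23\kappa r_-,\qquad\rho=\log r_-+e^{\beta}.
\]
The first lemma bounds from below the rate at which neuron $j$ fires.

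\begin{lemma}\label{wait}
There is an integer $H$ with $a\le H\le C\rho$ such that, for every $s\ge0$,
\[
\PP\bigl(j\text{ spikes in }(s,s+H]\mid\cF_s\bigr)\ge cH/\rho .
\]
\end{lemma}

\begin{proof}
All probabilities are conditional on $\cF_s$. If $a=h$, take $H=h+1$. After $h$ silent bins, the potential of $j$ is at least $-1$, so the probability is at least $\phi(-1)\ge cH/\rho$.

Suppose now that $a=K-1<h$. Take $L=\max(a,\lceil\beta^2\rceil)$ and $H=a+L$, so that $H\le2L\le C\rho$. Use \eqref{twothirds} with $\pi_k=\omega^-_{k\to j}$ and $M=r_-$, and put
\[
B_t=2^{-a}\sum_{u=t-a}^{t-1}Y_u\in[0,\kappa r_-].
\]
For $t$ in the window $\mathcal T=(s+a,s+H]$, summing \eqref{twothirds} gives
\[
B_t+\tfrac12B_{t-1}\le\kappa r_-+2^{-a}\sum_{u=t-a}^{t-1}\zeta_u .
\]
Summing again over $\mathcal T$, we find that the average $\bar B$ of $B_t$ over $\mathcal T$ satisfies
\[
\bar B\le\beta+\frac{\beta}{2L}+\frac{2}{3L}\sum_{u=s+1}^{s+H}\kappa_u\zeta_u ,
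\]
with deterministic coefficients $\kappa_u\in[0,\kappa]$. The last term is a sum of martingale differences, with variance at most $\beta^2/(2L)\le1/2$. Since also $\beta\le L$, Chebyshev's inequality gives $\PP(\bar B\le\beta+3/2)\ge1/2$.

Let $\tau$ be the first spike time of $j$ after $s$, and let $p=\PP(\tau\le s+H)$. On $\{\tau>s+H\}$, the age of $j$ equals $a$ throughout $\mathcal T$, and so $V_t(j)\ge-B_t$ there. If in addition $\bar B\le\beta+3/2$, then \eqref{logistic} and Jensen's inequality give
\[
\sum_{t\in\mathcal T}\phi(V_t(j))\ge z:=\tfrac12Le^{-\beta-3/2}.
\]
Consequently,
\[
p=\EE\sum_{t=s+1}^{s+H}\II\{\tau\ge t\}\,\phi(V_t(j))\ge z\bigl(\tfrac12-p\bigr).
\]
Thus $p\ge z/(2+2z)\ge c\min(1,Le^{-\beta})\ge cH/\rho$.
\end{proof}

The second lemma shows that every spike of $j$ yields information, whatever the state of the rest of the network.

\begin{lemma}\label{burst}
Let $(m,\gamma)$ be either of the pairs
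\[
\text{\rm(a)}\quad\bigl(8,\ e^{-r/3}\bigr),\qquad\qquad\text{\rm(b)}\quad\bigl(a+5,\ 8^{-a}e^{-r_+/3-2\kappa r_-}\bigr).
\]
For $s\ge0$, on the event $\{X_s(j)=1\}$,
\[
\EE\Bigl[\min\Bigl(1,\sum_{t=s+2}^{s+m}y_t\Bigr)\Bigm|\cF_s\Bigr]\ge c\gamma .
\]
\end{lemma}

\begin{proof}
Let $\QQ$ be the law conditional on $\cF_s$ and on the event that $j$ spikes in every bin of $(s,s+m]$. Each of these spikes has conditional probability $1/2$, whatever the other neurons do. Hence the event has probability $2^{-m}$, and under $\QQ$ the other neurons still update independently according to \eqref{model}. It suffices to bound the $\QQ$-expectation from below by $c2^m\gamma$.

Write $A_t=A_t(i)$ and $V_t=V_t(i)$. Under $\QQ$, if $s+2\le t\le s+m$ and $A_t\ge1$, then $b_t=2^{-A_t}$ and the endpoints of $\mathcal I_t$ are $U_t$ and $V_t$.

\smallskip
\emph{After a spike of $i$.} Let $Y$ be as in \eqref{twothirds}, with $\pi_i=\pi_j=0$, so that $\zeta_t$ remains conditionally symmetric under $\QQ$. If $s\le u\le s+m-3$ and $X_u(i)=1$, we claim that
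\begin{equation}\label{restart}
\QQ\bigl(\exists\,t\in\{u+2,u+3\}:\ A_t=1,\ Y_{t-1}\le\tfrac23M\bigm|\cF_u\bigr)\ge\tfrac1{16}.
\end{equation}
If $\QQ(Y_{u+1}\le2M/3\mid\cF_u)\ge1/2$, intersect this event with $\{X_{u+1}(i)=0\}$, which is independent of it and has probability $1/2$. Otherwise, the event $\{Y_{u+1}>2M/3,\ X_{u+1}(i)=1\}$ has probability at least $1/4$. Given $\cF_{u+1}$ on this event, $\{\zeta_{u+2}\le0,\ X_{u+2}(i)=0\}$ has probability at least $1/4$, and it forces $Y_{u+2}\le2M/3$ by \eqref{twothirds}. This proves \eqref{restart}.

\smallskip
\emph{Case} (a). Take $\pi_k=|\omega_{k\to i}|$ for $k\ne j$, and $M=r-|\omega|$. At the time $t$ in \eqref{restart}, we have $|U_t|\le Y_{t-1}/2\le r/3$, so $y_t\ge e^{-r/3}/16$. We may apply \eqref{restart} at the first spike of $i$ in $(s,s+5]$, if there is one. It therefore remains to prove that
\begin{equation}\label{either}
\QQ\bigl(i\text{ spikes in }(s,s+5],\text{ or }\max(y_{s+4},y_{s+5})\ge ce^{-r/3}\bigr)\ge\tfrac1{16}.
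\end{equation}

Suppose that $K\ge5$ and that $i$ is silent in $(s,s+4]$. Then $\ell:=A_{s+5}\ge4$ and $|V_{s+5}|\le r\ell2^{-\ell}\le r/4$. If $r\ell2^{-\ell}\le1$, neuron $i$ spikes at time $s+5$ with conditional probability at least $\phi(-1)>1/4$. Otherwise $2^\ell<r\ell\le r2^{\ell/2}$, so $4^\ell<r^4$ and
\[
y_{s+5}\ge\tfrac14r^{-4}e^{-r/4}\ge ce^{-r/3}.
\]

Suppose that $K\le4$, and put $\ell=K-1$. With $\QQ$-probability at least $1/16$, we have $\zeta_u\le0$ for all $u\in(s,s+4]$. On this event, by \eqref{twothirds}, the sums $\Sigma_t=\sum_{u=t-\ell}^{t-1}Y_u$ satisfy $\Sigma_{s+5}+\frac12\Sigma_{s+4}\le\ell M$. Hence $\Sigma_t\le2\ell M/3$ for some $t\in\{s+4,s+5\}$. If $i$ is silent in $(s,s+4]$, then $A_t=\ell$. Since $\ell-1\le2\ell/3$, we get
\[
|U_t|\le2^{-\ell}\bigl((\ell-1)|\omega|+\tfrac23\ell M\bigr)\le\tfrac23\,\ell2^{-\ell}r\le r/3 .
\]
Thus $y_t\ge4^{-4}e^{-r/3}$, and \eqref{either} holds for all $K$.

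\smallskip
\emph{Case} (b). Put $v_0=1+\kappa r_-$, and call a time $t$ \emph{low} if $V_t<-v_0$. By the definition of $a$, a low time has $1\le A_t<a$.

We first show that, with $\QQ$-probability at least $e^{-v_0}/32$, some $t_0\in[s+2,s+5]$ is low or satisfies $y_{t_0}\ge e^{-v_0-r_+/3}/16$. If $s+2$ is not low, then $i$ spikes at that time with conditional probability at least $e^{-v_0}/2$. Apply \eqref{restart} with $u=s+2$, $M=r_+$ and $\pi_k=\omega^+_{k\to i}$ for $k\ne j$. It provides a time $t_0$ with $A_{t_0}=1$ and $U_{t_0}\le r_+/3$. If $t_0$ is not low, then $\mathcal I_{t_0}$ meets $[-v_0,r_+/3]$, and the bound on $y_{t_0}$ follows from \eqref{logistic}.

Take the first such $t_0$. The event $\{t_0=t\}$ belongs to $\cF_{t-1}$, so we may fix $t_0$ and condition on $\cF_{t_0-1}$. Only the case in which $t_0$ is low needs further work. Let $\tau$ be the first $t\ge t_0$ such that $t$ is not low or $X_t(i)=1$. For $t_0\le t<\tau$, we have $2\le A_{t+1}=A_t+1\le a$ and
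\[
V_{t+1}=\tfrac12V_t+2^{-A_{t+1}}\sum_k\omega_{k\to i}X_t(k)\le r_+/4 .
\]
In particular, $\tau<t_0+a\le s+m$. If $\tau$ is not low, then $\phi'(V_\tau)\ge e^{-v_0-r_+/4}/4$. On the other hand, $\phi\le2\phi'$ on $(-\infty,0]$, and $\{t\le\tau,\ t\text{ low}\}\in\cF_{t-1}$. Hence
\[
\QQ(\tau\text{ is low})=\EE_\QQ\sum_{t=t_0}^{\tau}\II\{t\text{ low}\}\,\phi(V_t)\le2\,\EE_\QQ\sum_{t=t_0}^{\tau}\II\{t\text{ low}\}\,\phi'(V_t).
\]
Together, these two bounds give $\EE_\QQ\sum_{t=t_0}^\tau\phi'(V_t)\ge e^{-v_0-r_+/4}/4$. The ages on $[t_0,\tau]$ are distinct elements of $[1,a]$, so
\[
4^{-a}\sum_{t=t_0}^\tau\phi'(V_t)\le\sum_{t=t_0}^\tau y_t\le1 .
\]
Altogether, the required $\QQ$-expectation is at least $c4^{-a}e^{-2v_0-r_+/3}\ge c2^m\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
If $\Gamma=\Gamma_1$, use case (a) of Lemma \ref{burst}, and use Lemma \ref{wait} with the valid choice $r_-=r$. If $\Gamma=\Gamma_2$, use case (b), and recall that $8^a\le Cr_-^3\log^3r_-$. In both cases, $\rho/\gamma\le C\Gamma$ and $H+m\le9H\le C\Gamma$.

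Cut $(0,T]$ into $\lfloor T/(H+m)\rfloor\ge T/(18H)$ consecutive blocks $(s,s+H+m]$, discarding the remainder. To each block, attach the $\cF_{s+H+m}$-measurable variable $\Xi=\min(1,\sum_{t=s+2}^{s+H+m}y_t)$. Applying Lemma \ref{burst} at the first spike of $j$ in $(s,s+H]$, and then Lemma \ref{wait}, gives $\EE[\Xi\mid\cF_s]\ge cH\gamma/\rho$. Since $e^{-\Xi}\le1-\Xi/2$, successive conditioning yields $\EE e^{-J_T}\le e^{-2cT/\Gamma}$. Markov's inequality finishes the proof.
\end{proof}

\subsubsection{Underestimation}

Assume that $\sigma\omega\ge1/R$ and $R\ge r$, and put $\lambda=1/(32R)$. By \eqref{drift}, $\mu_t=\frac12b_t\int_{\mathcal I_t}\phi'$. Integrating the first inequality of \eqref{logistic} on both sides of the maximum point of $\phi'$ in $\mathcal I_t$ gives
\[
\int_{\mathcal I_t}\phi'\ge\bigl(1-e^{-b_t|\omega|}\bigr)\max_{\mathcal I_t}\phi'\ge\frac{3b_t}{4R}\max_{\mathcal I_t}\phi' .
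\]
Thus $\mu_t\ge12\lambda y_t$. Next,
\[
\EE_t\bigl(X_t(i)-\phi(U_t)\bigr)^2=\phi'(U_t)+\bigl(1-2\phi(U_t)\bigr)\bigl(\EE_tX_t(i)-\phi(U_t)\bigr),
\]
and $b_t|\EE_tX_t(i)-\phi(U_t)|=\mu_t$. Since $b_t\le1/2$, it follows that
\[
\EE_tD_t^2\le2y_t+\mu_t+2b_t^2\Delta_t^2 .
\]

For $|z|\le1/2$, we have $(1+z)^{-1}\le1-z+2z^2$. We may therefore use \eqref{super} with $\eta_t=\log(1+\lambda\sigma D_t)$ and $u_t=\lambda\mu_t-2\lambda^2\EE_tD_t^2$. Combining it with Proposition \ref{prop1}, we find that, with probability at least $1-2e^{-x}$,
\begin{align*}
d_T^{\,\sigma,R}(j,i)&\ge\lambda(1-2\lambda)\sum_t\mu_t-4\lambda^2J_T-4\lambda^2\sum_tb_t^2\Delta_t^2-x\\
&\ge\bigl(11-\tfrac{16}3\bigr)\lambda^2J_T-\tfrac83\lambda^2R^2\bigl(x+\log(2N)\bigr)-x\\
&\ge\frac{J_T}{256R^2}-2x-\log(2N).
\end{align*}
Choose $x=cT/(1024\,\Gamma R^2)$, with $c$ as in Proposition \ref{prop2}. With probability at least $1-3e^{-x}$, the statistic is then at least $2x-\log(2N)$. This exceeds $\epsilon$ under the assumption on $T$, which proves item 2.

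\subsubsection{Consistency}

Under the assumption of item 3, the set $\cR$ contains a scale between $\max(r,1/\theta)$ and twice that number. By item 1, the probability of any false inclusion is at most $2N^2(NT)^{-3}\log_2T\le T^{-2}/2$. By item 2, the probability of any omission is at most $3N^2e^{-cT/(\Gamma R^2)}\le T^{-2}/2$, provided that $C$ is large. The last assertion follows from the Borel--Cantelli lemma. \qed

\subsection{Proof of Theorem \ref{thm2}}\label{sec:low}

\subsubsection{Upper bound}\label{sec:up}

Take $\cR=\{1/\theta\}$ and $\epsilon=\log(4N^2/\alpha)$, and note that $1/\theta\ge r$. For $T\ge C\Gamma\theta^{-2}\log(N/\alpha)$, Theorem \ref{thm1} bounds the probability of any error by
\[
2N^2e^{-\epsilon}+3N^2e^{-c\theta^2T/\Gamma}\le\alpha .
\]

\subsubsection{Reduction of the lower bound}

From now on, the past consists entirely of spikes, so that $A_t(i)\le t-1$. We realize the chain with an independent uniform variable for each neuron and bin. All our networks are feed-forward, so conditioning on the entire paths of all neurons upstream of a given neuron does not change its update rule.

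Each construction has a base matrix $W_0$, a target neuron $i$, and at least $N/2$ \emph{candidate} neurons that have no outgoing synapse in $W_0$. For a candidate $j$, the matrix $W_j$ is obtained by adding one synapse $j\to i$, of weight $\theta$ or $-\theta$. We write $\PP_0$ and $\PP_j$ for the laws of the sample, and $\EE^{j}$ for expectation under $\PP_j$.

\begin{lemma}\label{fano}
Assume that $\theta\le1/r$, $\alpha\le1/2$ and $N\ge C_0r^2$, with $C_0$ large. Suppose that $W_0$ and all the $W_j$ belong to $\cW$, and that for every candidate $j$ and every $T$,
\begin{equation}\label{infobound}
\sum_{t=1}^T\EE^j\bigl[\phi'(V_t(i))\,Z_t^{(i)}(j)^2\bigr]\le C\,(r+T/\Lambda).
\end{equation}
Then $T^*(\cW,\alpha)\ge c\Lambda\theta^{-2}\log(N/\alpha)$.
\end{lemma}

\begin{proof}
By Taylor's formula, the relative entropy between Bernoulli laws with parameters $\phi(v)$ and $\phi(v')$ equals $\frac12\phi'(v'')(v-v')^2$, for some $v''$ between $v$ and $v'$. By \eqref{logistic}, this is at most $\phi'(v)(v-v')^2$ when $|v-v'|\le1/2$. The chain rule and \eqref{infobound} therefore give
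\[
\mathrm{KL}(\PP_j\|\PP_0)\le C+C\theta^2T/\Lambda .
\]
Consider an estimator with error probability at most $\alpha$, and let $E_j$ be the event that it returns the graph of $W_j$. These events are disjoint, and each is an error under $\PP_0$. Hence some candidate has $\PP_0(E_j)\le2\alpha/N$, while $\PP_j(E_j)\ge1/2$. By data processing,
\[
\mathrm{KL}(\PP_j\|\PP_0)\ge\tfrac12\log\frac N{2\alpha}-\log2 .
\]
For large $C_0$, the additive constants are absorbed by $\frac14\log(N/\alpha)$.
\end{proof}

\subsubsection{Two auxiliary populations}

Let $2\le q\le r$ and $n=\lfloor q^2/2\rfloor$. Then $n\ge q^2/4$ and $(q-1)/n\ge1/q\ge\theta$, so weights of size $q/n$ or $(q-1)/n$ are allowed.

A \emph{population of density $1/2$} consists of $n$ neurons without inputs. A \emph{population of density $2/3$} consists of $n$ neurons whose only inputs come from a population of density $1/2$ of its own, called its drivers, with all weights equal to $q/n$. The next lemma shows that the latter population essentially attains the limit imposed by \eqref{twothirds}.

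\begin{lemma}\label{pop}
Let $\bar X_t$ be the fraction of spiking neurons in a population of density $p$. Then
\[
\EE e^{-\lambda\bar X_t}\le Ce^{-p\lambda}\qquad(0\le\lambda\le q/2),
\]
for all $t\ge1$ if $p=1/2$, and for all $t\ge2q$ if $p=2/3$.
\end{lemma}

\begin{proof}
For $p=1/2$, this is Hoeffding's lemma, because $\lambda^2/(8n)\le1/8$.

Let $p=2/3$ and $\ell=\lceil q\rceil$, so that $t-\ell\ge1$. Let $G$ be the event that at least a quarter of the drivers spike in every bin of $[t-\ell,t-1]$. By Hoeffding's inequality,
\[
\PP(G^c)\le\ell e^{-n/8}\le Ce^{-q/3}\le Ce^{-2\lambda/3}.
\]
Condition on a path of the drivers that belongs to $G$. The members of the population are then independent and identically distributed. For one member, let $p_u$ be the probability of a spike at time $u$, and let $z_u$ be the probability of silence at both $u-1$ and $u$. For $u\in(t-\ell,t]$, its potential is nonnegative, and is at least $q/8$ at age one. Splitting according to the state at time $u-2$ for $z_u$, and at time $u-1$ for $p_u$, gives
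\[
z_u\le e^{-q/8}+\tfrac12z_{u-1},\qquad p_u=1-\tfrac12p_{u-1}-z_u .
\]
Thus $z_{t-\ell+k}\le2e^{-q/8}+2^{-k}$ for $0\le k\le\ell$, and $|p_u-\frac23|\le\frac12|p_{u-1}-\frac23|+z_u$. Iterating, we obtain
\[
|p_t-\tfrac23|\le4e^{-q/8}+(\ell+1)2^{-\ell}\le C/q .
\]
Hoeffding's lemma bounds the conditional expectation by $e^{-\lambda p_t+1/8}\le Ce^{-2\lambda/3}$.
\end{proof}

\begin{lemma}\label{rare}
Suppose that neuron $j$ receives the weight $-q/n$ from each member of a population of density $p$, and has no other input. Then
\[
\EE\sum_{t=1}^TX_t(j)\le Cq+\frac{CT}{\log q+e^{p\kappa q}} .
\]
\end{lemma}

\begin{proof}
Call $t$ an onset if $X_{t-1}(j)=0$ and $X_t(j)=1$, and let $\mathcal O$ be the number of onsets in $[1,T]$. Since $\EE X_t(j)=\frac12\EE X_{t-1}(j)+\PP(t\text{ is an onset})$, the left side is at most $1+2\,\EE\mathcal O$.

Put $\beta_k=pqk2^{-k}$. For $t\ge2q+k$, the probability of an onset at time $t$ with age $k$ is at most
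\[
\EE\exp\Bigl(-q2^{-k}\sum_{u=t-k}^{t-1}\bar X_u\Bigr)\le\frac1k\sum_{u=t-k}^{t-1}\EE e^{-qk2^{-k}\bar X_u}\le Ce^{-\beta_k},
\]
by convexity and Lemma \ref{pop}. Onsets with age greater than $\ell$ are preceded by disjoint silent stretches of length greater than $\ell$. Hence, for every integer $\ell\ge1$,
\[
\EE\mathcal O\le2q+\ell+CT\sum_{k=1}^\ell e^{-\beta_k}+\frac T\ell\,\II\{\ell<K-1\}.
\]

With $\ell=\lceil\frac12\log_2q\rceil$, every $\beta_k$ in the sum is at least $\sqrt q/4$. This gives $\EE\mathcal O\le Cq+CT/\log q$.

If $p\kappa q\ge1$, take instead $\ell=K-1\le C\log q$. Then $\beta_\ell=p\kappa q$, $\beta_1=\beta_2$, and $\beta_{k-1}-\beta_k\ge\beta_k/3\ge1/3$ for $3\le k\le\ell$. This gives $\EE\mathcal O\le Cq+CTe^{-p\kappa q}$, a bound that is trivial if $p\kappa q<1$. The smaller of the two bounds proves the lemma.
\end{proof}

\subsubsection{Lower bound}\label{sec:hard}

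Take $q=r$ and two disjoint populations of density $2/3$, with disjoint drivers. The target $i$ receives the weight $(r-1)/n$ from each member of the first population. The remaining $N-4n-1\ge N/2$ neurons are the candidates, and each receives $-r/n$ from each member of the second population. The added synapse has weight $+\theta$. All these matrices belong to $\cW(r,\theta)$.

Under $\PP_j$, condition on the entire paths of $j$, of the second population and of its drivers. These are independent of the first population, whose spiking fraction we denote by $\bar X_t$, and of the uniform variables of $i$. Let $z_t$ be the conditional probability that $X_{t-1}(i)=X_t(i)=0$. The potential of $i$ is nonnegative, and is at least $(r-1)\bar X_{t-1}/2$ at age one. Splitting according to $X_{t-2}(i)$ and using Lemma \ref{pop}, we get, for $t\ge2r+1$,
\[
z_t\le\EE e^{-(r-1)\bar X_{t-1}/2}+\tfrac12z_{t-1}\le Ce^{-r/3}+\tfrac12z_{t-1}.
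\]
Hence $z_t\le Ce^{-r/3}$ for $t\ge4r$. Moreover, $\phi'\le1-\phi$ and
\begin{equation}\label{zbound}
Z_t^{(i)}(j)^2\le Z_t^{(i)}(j)\le\bigl(1-X_{t-1}(i)\bigr)\sum_{k=1}^{t-1}2^{-k}X_{t-k}(j).
\end{equation}
The conditional expectation of $\phi'(V_t(i))Z_t^{(i)}(j)^2$ is therefore at most $z_t\sum_{k=1}^{t-1}2^{-k}X_{t-k}(j)$. It follows that the left side of \eqref{infobound} is at most
\begin{equation}\label{product}
4r+Ce^{-r/3}\,\EE^j\sum_{t=1}^TX_t(j).
\end{equation}
By Lemma \ref{rare} with $p=2/3$, this is at most $C(r+T/\Gamma_1)$. Lemma \ref{fano} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm3}}

The upper bound was proved in Section \ref{sec:up}, since $\Gamma\le\Gamma_2$. For the lower bound, it suffices to verify \eqref{infobound} within $\cW(r_+,r_-,\theta)$ for each of the three values $\Lambda=e^{r_+/3}$, $e^{\kappa r_-/2}$ and $r_-^2$.

\emph{An excited target.} We may assume that $r_+\ge2$, since otherwise $e^{r_+/3}\le r_-^2$. Use the construction of Section \ref{sec:hard} with $r_+$ in place of $r$, and with candidates that have no inputs. Bounding the last expectation in \eqref{product} by $T$ gives $\Lambda=e^{r_+/3}$.

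\emph{Inhibited candidates.} Take $q=r_-$. Each candidate receives $-q/n$ from every member of a population of density $1/2$. The target has no input in $W_0$, and the added synapse has weight $-\theta$. By \eqref{zbound} and Lemma \ref{rare}, we may take $\Lambda=e^{\kappa r_-/2}$.

\emph{An inhibited target.} Take $q=r_-$. The target receives $-(q-1)/n$ from every member of a population of density $1/2$. The candidates have no inputs, and the added synapse has weight $-\theta$. Put $x_k=k2^{-k}$. On $\{A_t(i)=k\}$, where $1\le k\le t-1$, we have
\[
Z_t^{(i)}(j)\le x_k,\qquad\phi'(V_t(i))\le\exp\Bigl(-(q-1)2^{-k}\sum_{u=t-k}^{t-1}\bar X_u\Bigr).
\]
Convexity and Lemma \ref{pop} give
\[
\EE^j\bigl[\phi'(V_t(i))Z_t^{(i)}(j)^2\bigr]\le C\sum_{k\ge1}x_k^2e^{-qx_k/4}\le\frac C{q^2}\sum_{k\ge1}\min\Bigl(qx_k,\frac1{qx_k}\Bigr).
\]
The last sum is bounded by an absolute constant, because $x_{k+1}\le\frac34x_k$ for $k\ge2$. Thus we may take $\Lambda=r_-^2$. \qed

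\section{Final remarks}\label{sec9}

The reset plays two roles in these results. It provides an exactly randomized experiment after each presynaptic spike, which controls false discoveries at every coupling strength. It also limits sustained firing to two thirds of the bins, which determines the exponents in the recording time.

Several questions remain open. For $\theta>1/r$, Theorem \ref{thm1} still applies, with $r^2$ in place of $\theta^{-2}$, but we do not claim a matching lower bound. Theorem \ref{thm3} identifies the coefficient of $r_+$ in the exponent. It does not identify the coefficient of $\kappa r_-$, nor the power of $r_-$ under long memory, which lies between $2$ and $3$. The numerical exponents depend on the logistic rate and on the leak chosen by \citet{FPSP}, and Proposition \ref{prop1} assumes that all neurons are recorded. Finally, we have not optimized the absolute constants, so the bounds describe how the recording time scales and are not meant as numerical prescriptions.

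\end{document}
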